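\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\Rbar}{\overline{\mathcal{R}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}

\title{Convergence and Cycling of Schedulers that Use a Multiplicative
  Index-Bias for Rate Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A cellular scheduler can provide minimum rate guarantees by biasing
  the indices of users that have fallen behind. In the GMR scheduler of
  Andrews, Qian and Stolyar (2005), the bias multiplies the index. They
  showed that its throughputs are optimal \emph{if} they converge. We
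  show that they need not converge. We construct a system, with
  logarithmic utilities, strictly feasible guarantees and very many
  users, in which GMR cycles forever from an open set of initial
  states, for all small step-sizes. The utility loss can be made
  arbitrarily large. We also prove convergence, for backlogged users,
  ergodic channels and strictly feasible guarantees, in the limit of
  small step-sizes with fixed ratios (``gains'') between the bias and
  throughput step-sizes. In this limit, the guarantees are met on
  long-run average for all gains. The throughputs and the implied
  Lagrange multipliers converge to optimal values in each of three
  cases: (i)~the gains are below an explicit threshold; (ii)~the
  utility is proportionally fair, and the products of gain and
  guarantee, however large, are within a factor of $23$ of one another;
  (iii)~one user is served per slot, and all guarantees are binding.
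  Cases (i) and (ii) allow any convex rate region. Cases (i) and (iii)
  extend to general monotone ways of biasing the index.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A gradient scheduler gives each UE (user equipment) a weight equal to
the marginal utility of its average throughput, and maximizes the
weighted sum of rates in each slot. To support a minimum rate, as
network slicing requires, it also keeps an \emph{index-bias} that rises
while the UE is underserved. The designer must decide how the bias
enters the weight, and how fast it moves.

Kumar and Sundaresan~\cite{ks} advocate a bias that moves much more
slowly than the exponentially weighted moving average (EWMA) of the
throughput. They analyze an additive bias as the ratio of the two
step-sizes tends to zero, and point out that their analysis does not
exclude limit cycles. Their work raises three questions about
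index-bias schedulers in general. Can such a scheduler really cycle? Is
a slow bias ever needed in order to reach the optimum? If so, how slow
is slow enough? We answer these questions for the multiplicative bias
of Andrews, Qian and Stolyar~\cite{aqs}.

\subsection{Related Literature}

Without rate guarantees, gradient scheduling was shown to converge in
\cite{as,kw,st-grad}. The proof in \cite{kw} exploits the monotone
structure of systems that serve one UE per slot.

Andrews, Qian and Stolyar~\cite{aqs} introduced the Gradient algorithm
with Minimum/Maximum Rate constraints (GMR). It multiplies each weight
by the exponential of a token counter. Their theorem is conditional: if
the scaled throughputs converge, then the limit is optimal. To our
knowledge, this hypothesis has been neither established nor refuted.

For an \emph{additive} token counter, convergence follows from
Stolyar's greedy primal-dual theory \cite{st-gpd,st-gpd2}, with no
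separation of time-scales. Mandelli et al.~\cite{mabk} apply this to
slicing. The bias in \cite{ks} is also additive, but is driven by the
EWMA throughput instead of the rate in the current slot.

Our Lyapunov functions build on known ones. The gap function $G$ of
Section~\ref{sec:convergence} is standard for best response dynamics
\cite{hs}. For an additive bias, the function in
Section~\ref{sec:small} is essentially the dual Lyapunov function of
\cite{st-gpd}. Accounting for each UE separately is the passivity
method of \cite{wa,fs}. The difficulty here is that, unless the bias is
additive, the throughput and the bias interact inside the weight.

\subsection{Contributions and Outline}

We consider token-driven biases, backlogged UEs and strictly feasible
minimum rates. The \emph{gain} of a UE is the ratio of its bias
step-size to the EWMA step-size. The gains stay fixed as the step-sizes
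tend to zero. Sections~\ref{sec:model} and~\ref{sec:algorithm} give the
model and a class of monotone index rules that includes both the
additive rule and GMR.

In Section~\ref{sec:convergence} we show that, in the limiting
dynamics, every such rule meets the guarantees on long-run average, for
all gains (Theorem~\ref{thm:bounded}). We then prove asymptotic
optimality under any one of three conditions
(Theorem~\ref{thm:main}). The first is an explicit bound on the gains.
The second applies to GMR with $\alpha$-fair utilities, $\alpha\ge1$,
and asks only that the gains be matched across UEs. In particular,
proportionally fair GMR is asymptotically optimal on every rate region,
at any speed, once each token counter is divided by its UE's guarantee.
The third allows all rules and gains, when one UE is served per slot
and all guarantees are binding.

In Section~\ref{sec:cycle} we show that some condition is needed:
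proportionally fair GMR can cycle, with an arbitrarily large loss of
utility (Theorem~\ref{thm:cycle}). Thus the convergence hypothesis of
\cite{aqs} fails in general. The same system converges when its bias is
slowed down. The example has very many UEs, very unequal guarantees,
and serves many UEs at once. It concerns the multiplicative rule, and
is not a counterexample to the algorithm of \cite{ks}.

\section{System Model, Notation, \& Problem Definition}
\label{sec:model}

One base station serves $M$ backlogged UEs in slots $k\ge0$.

\begin{description}
\item[$S(k)$:] The channel state in slot $k$, seen by the scheduler

\item[$\mathcal{R}_s$:] The rate region in state $s$; a compact, convex
  and coordinate convex subset of $[0,\hat r]^M$, with support function
  $\sigma_s(\bw)=\max_{\br\in\mathcal{R}_s}\bw\cdot\br$

\item[$\Rbar$:] The average rate region, with support function $\sigma$

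\item[$m_i$:] The rate guarantee of UE $i$. The set of guaranteed UEs
  is $\cG=\{i:m_i>0\}$; the others have $m_i=0$ and are called
  best-effort

\item[$U_i$:] The utility of UE $i$, twice continuously differentiable
  on $\Theta_i$, with $U_i'>0$ and $U_i''<0$. Either
  $\Theta_i=[0,\infty)$, or $\Theta_i=(0,\infty)$ and $U_i(0+)=-\infty$

\item[$r_i,\theta_i$:] The rate given to UE $i$, and its EWMA throughput

\item[$\nu_i,\gamma_i$:] The index-bias $\nu_i\ge0$ and the gain
  $\gamma_i>0$ of UE $i\in\cG$

\item[$\cX$:] The space $\prod_i\Theta_i\times[0,\infty)^{\cG}$ of
  states $(\bth,\bnu)$
\end{description}

\begin{condition}[Ergodic Channel]
  \label{cond:ergodic}
  For each $\bw\in\mathbb{R}^M$, almost surely,
  $n^{-1}\sum_{k<n}\sigma_{S(k)}(\bw)\to\sigma(\bw)$. \hfill$\Box$
\end{condition}

This holds for irreducible finite Markov chains and for stationary
ergodic channels. Rate regions may be polyhedral.

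\begin{condition}[Strict Feasibility]
  \label{cond:slater}
  For some $\delta_0>0$, we have $\bm+\delta_0\mathbf{1}\in\Rbar$.
  \hfill$\Box$
\end{condition}

The \emph{optimization problem} is
\begin{equation}
  \label{eq:problem}
  \max\ \sum_i U_i(\theta_i)\quad\text{subject to}\quad
  \bth\in\Rbar,\ \ \bth\ge\bm .
\end{equation}
It has a unique solution $\bth^*$. The \emph{scheduling problem} is to
bring the EWMA throughputs close to $\bth^*$ without knowing $\Rbar$.

\section{Scheduling with an Index-Bias}
\label{sec:algorithm}

\subsection{Index rules and the algorithm}

A best-effort UE has weight $w_i=U_i'(\theta_i)$. A guaranteed UE has
weight $w_i=F_i(\theta_i,\nu_i)$, where $F_i$ is its \emph{index rule}.

\begin{condition}[Monotone Index Rules]
  \label{cond:rule}
  Each $F_i$ is continuously differentiable on
  $\Theta_i\times[0,\infty)$, with $F_i(\theta,0)=U_i'(\theta)$,
  $\partial_\theta F_i<0$, $\partial_\nu F_i>0$, and
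  $F_i(\theta,\nu)\to\infty$ as $\nu\to\infty$. \hfill$\Box$
\end{condition}

The \emph{additive} rule is $U_i'(\theta)+\nu$. The
\emph{multiplicative} rule is $e^{\nu}U_i'(\theta)$.
Conditions~\ref{cond:ergodic}--\ref{cond:rule} are assumed throughout.
Given a step-size $a\in(0,1)$, the scheduler computes
\begin{align}
  \br(k)&\in\arg\max_{\br\in\mathcal{R}_{S(k)}}\bw(k)\cdot\br,
  \label{eq:alg1}\\
  \bth(k+1)&=\bth(k)+a(\br(k)-\bth(k)),\label{eq:alg2}\\
  \nu_i(k+1)&=[\nu_i(k)+a\gamma_i(m_i-r_i(k))]^+,\quad i\in\cG.
  \label{eq:alg3}
\end{align}
Ties are broken arbitrarily, and any resulting sequence is called a
\emph{run}. The bias is $a\gamma_i$ times a token counter, and
$\gamma_i$ plays the role of the ratio $b/a$ in \cite{ks}. With the
multiplicative rule, this is GMR with minimum rate constraints.

\subsection{The limiting dynamics}

A \emph{trajectory} is a Lipschitz path $(\bth(t),\bnu(t))$ in $\cX$
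for which there are measurable $\br(t)$ and $\ell_i(t)$ such that, for
almost every $t$,
\begin{gather}
  \br\in\arg\max_{\br'\in\Rbar}\bw\cdot\br',\qquad
  \dot{\bth}=\br-\bth,\label{eq:fluid1}\\
  \dot\nu_i=\gamma_i(m_i-r_i+\ell_i),\quad \ell_i\ge0,\quad
  \ell_i\nu_i=0.\label{eq:fluid2}
\end{gather}
Statements about time derivatives are always meant almost everywhere.
On $\{\nu_i=0\}$ we have $\dot\nu_i=0$, and so $\ell_i\le\hat r$. The
following standard fact is proved in the Appendix.

\begin{lemma}
  \label{lem:fluid}
  A locally uniform limit in $\cX$ of trajectories is a trajectory.
  Further, the following holds almost surely. Given a compact
  $\mathcal{K}\subset\cX$ and $T,\delta>0$, for all small enough $a$,
  every run from $\mathcal{K}$ stays within $\delta$ of some trajectory
  from $\mathcal{K}$ at the times $t=ak\le T$. Its cumulative service
  $a\sum_{j<k}\br(j)$ stays within $\delta$ of $\int_0^t\br$.
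\end{lemma}

\subsection{Rest points and the optimum solution}

Put $\lambda_i=w_i-U_i'(\theta_i)\ge0$. For $i\in\cG$, this vanishes
exactly when $\nu_i=0$. A state is a rest point of
\eqref{eq:fluid1}--\eqref{eq:fluid2} if and only if $\bth$ maximizes
$\sum_i(U_i'(\theta_i)+\lambda_i)r_i$ over $\br\in\Rbar$, $\bth\ge\bm$,
and $\lambda_i(\theta_i-m_i)=0$ for all $i$. These are the
Karush-Kuhn-Tucker conditions for \eqref{eq:problem}. Thus the rest
points are the states at which $\bth=\bth^*$ and the $\lambda_i$ are
optimal Lagrange multipliers. Their set $\mathcal{E}$ is nonempty, by
Conditions~\ref{cond:slater} and~\ref{cond:rule}. For GMR, the price of
a guarantee is read off as $\lambda_i=(e^{\nu_i}-1)U_i'(\theta_i)$.

We call the scheduler \emph{asymptotically optimal} if, for every
compact $\mathcal{K}\subset\cX$ and $\delta>0$, there is a $T_0$ with
the following property. Almost surely, for each $T>T_0$ and all small
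enough $a$, every run from $\mathcal{K}$ is within $\delta$ of
$\mathcal{E}$ whenever $T_0\le ak\le T$.

\section{Convergence Analysis}
\label{sec:convergence}

\subsection{Outline of the analysis}

We first show that trajectories are bounded. It is then enough to show
that bounded trajectories defined on the whole time axis are constant.
We do this with three Lyapunov functions, and collect the conclusions
in Theorem~\ref{thm:main}.

When discussing a single guaranteed UE, we drop its index and write
$x=\theta-m$. Two of the Lyapunov functions use the gap
\[
  G=\sigma(\bw)-\bw\cdot\bth=\bw\cdot\dot{\bth}.
\]
The function $t'\mapsto\sigma(\bw(t'))-\bw(t')\cdot\br(t)$ is
nonnegative and vanishes at $t'=t$. Hence
$\frac{d}{dt}\sigma(\bw)=\dot{\bw}\cdot\br$, and
\begin{equation}
  \label{eq:gap}
  \dot G=\sum_i(\dot w_i-w_i)\dot\theta_i .
\end{equation}

\subsection{The guarantees are met for all gains}
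\label{sec:bounded}

Fix a guaranteed UE and put $\zeta=\theta+\nu/\gamma$. Then
$\dot\zeta=-x+\ell$. Let $\psi$ be continuous and piecewise linear,
with positive slopes and at most one corner. Set
$\phi(y,z)=\psi(F(y,z^+))$, and define
\begin{equation}
  \label{eq:storage}
  \Phi=\int_m^{\zeta}\!\phi(m,\gamma(y-m))\,dy
  -\int_m^{\theta}\!\phi(y,\gamma(\zeta-y))\,dy .
\end{equation}
The map $y\mapsto F(y,\gamma(\zeta-y)^+)$ is strictly decreasing, so
the second integrand has at most two corners. By dominated convergence,
$\Phi$ is continuously differentiable in $(\theta,\zeta)$. We have
$\partial_\theta\Phi=-\psi(w)$ and
\begin{align}
  \partial_\zeta\Phi
  &=\phi(m,\gamma(\zeta-m))
  -\gamma\int_m^\theta\!\partial_z\phi(y,\gamma(\zeta-y))\,dy
  \label{eq:dzeta}\\
  &=\psi(w)+J,\qquad
  J=-\int_m^\theta\!(\partial_y\phi)(y,\gamma(\zeta-y))\,dy.\nonumber
\end{align}
The second line follows by integrating the total derivative of
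$\phi(y,\gamma(\zeta-y))$ from $m$ to $\theta$. Note that $Jx>0$ unless
$x=0$.

Let $D(\theta)$ be the value of $\partial_\zeta\Phi$ at $\nu=0$. Since
$\ell$ vanishes unless $\nu=0$, we obtain
\begin{equation}
  \label{eq:balance}
  \dot\Phi=-\psi(w)(r-m)-Jx+D(\theta)\ell .
\end{equation}
The function $D$ is continuous, and \eqref{eq:dzeta} gives
\begin{equation}
  \label{eq:Dlow}
  D(\theta)=\psi(U'(m))\qquad\text{for }\theta\le m.
\end{equation}
With $\nu$ held fixed, the derivative of $\Phi$ in $\theta$ is $J$.
Therefore
\begin{equation}
  \label{eq:Philow}
  \Phi\ge\frac1\gamma\int_0^\nu\psi(F(m,z))\,dz,
\end{equation}
with equality at $\theta=m$.

\begin{theorem}
  \label{thm:bounded}
  Under Conditions~\ref{cond:ergodic}--\ref{cond:rule}, for any gains,
  the trajectories from a compact subset of $\cX$ remain in a compact
  subset of $\cX$. In particular, there is a $C$ such that they satisfy
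  $\int_{t_1}^{t_2}r_i\,dt\ge m_i(t_2-t_1)-C$ for all $i$ and
  $0\le t_1\le t_2$.
\end{theorem}

\begin{IEEEproof}
  The throughputs stay below a constant $\hat\theta$, and we restrict
  $\cX$ accordingly. Take $\psi(w)=w$ and
  $V=\sum_{i\in\cG}\Phi_i-\sum_{i\notin\cG}U_i(\theta_i)$. By
  \eqref{eq:Philow}, $\Phi\ge\nu U'(m)/\gamma$. For $\theta<m$,
  \eqref{eq:storage} gives $\Phi\ge U(m)-U(\theta)-mU'(m)$. So $V$ has
  compact sublevel sets. By Condition~\ref{cond:rule}, so does
  $\sum_iw_i$.

  The terms $D_i\ell_i$ are bounded. For a best-effort UE,
  $-\frac{d}{dt}U_i=-w_ir_i+w_i\theta_i$, and
  $w_i\theta_i\le\delta_0w_i/2+\hat\theta U_i'(\delta_0/2)$.
  Condition~\ref{cond:slater} gives
  $\bw\cdot(\br-\bm)\ge\delta_0\sum_iw_i$. Hence, by
  \eqref{eq:balance},
  \[
    \dot V\le-\frac{\delta_0}{2}\sum_iw_i+C'
  \]
  for a constant $C'$. Thus $V$ decreases outside a compact set, which
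  proves the first claim. The second follows by integrating
  $\dot\nu_i\ge\gamma_i(m_i-r_i)$.
\end{IEEEproof}

Call a trajectory \emph{complete} if it is defined for all real $t$ and
lies in a compact subset of $\cX$. On a complete trajectory,
$\bth(t)=\int_{-\infty}^te^{t'-t}\br(t')\,dt'\in\Rbar$. Hence
$\theta_i\le\hat r$ and $G\ge0$. By a \emph{Lyapunov function} we mean
a continuous function on $\cX$ that is nonincreasing along complete
trajectories, and is constant only along constant ones.

\begin{lemma}
  \label{lem:lasalle}
  (i) If every complete trajectory is constant, the scheduler is
  asymptotically optimal. (ii) If there is a Lyapunov function $V$,
  every complete trajectory has limit points in $\mathcal{E}$ both as
  $t\to-\infty$ and as $t\to\infty$. If $V$ is also constant on
  $\mathcal{E}$, every complete trajectory is constant.
\end{lemma}

\begin{IEEEproof}
  (i) Suppose that trajectories from $\mathcal{K}$ are at distance at
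  least $\delta/2$ from $\mathcal{E}$ at times $t_n\to\infty$. Shift
  them by $t_n$. By Theorem~\ref{thm:bounded}, the Arzel\`a-Ascoli
  theorem and Lemma~\ref{lem:fluid}, a subsequence converges to a
  complete trajectory that is outside $\mathcal{E}$ at time $0$. This
  is impossible. So all trajectories from $\mathcal{K}$ are within
  $\delta/2$ of $\mathcal{E}$ after some time $T_0$. Now apply
  Lemma~\ref{lem:fluid}.

  (ii) $V$ has limits at both ends of the trajectory. Any limit of
  shifts towards either end is a complete trajectory along which $V$ is
  constant, hence a rest point. If $V$ is constant on $\mathcal{E}$,
  the two limits agree, and $V$ is constant along the trajectory.
\end{IEEEproof}

\subsection{Small gains}
\label{sec:small}

For a guaranteed UE, write $f=\partial_\nu F(\theta,\nu)$. Let $\bar f$
be the average of $\partial_\nu F(y,\nu)$ over $y$ between $m$ and
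$\theta$, with $\bar f=f$ at $\theta=m$.

\begin{condition}[Small Gains]
  \label{cond:small}
  For each $i\in\cG$, and all $\theta\in\Theta_i\cap[0,\hat r]$ and
  $\nu\ge0$, we have
  $\gamma_i(f_i-\bar f_i)^2<4|\partial_\theta F_i|\,\bar f_i$.
  \hfill$\Box$
\end{condition}

For the additive rule $f=\bar f$, so every gain qualifies, in agreement
with \cite{st-gpd}. For GMR the condition does not involve $\nu$. The
Appendix shows that, for GMR with $U_i=\ln$, it is implied by
\begin{equation}
  \label{eq:pfsmall}
  \gamma_i\max\{m_i,\ \hat r\ln(\hat r/m_i)\}\le4 .
\end{equation}

Consider
\[
  V=G+\sum_{i\in\cG}\int_{m_i}^{\theta_i}F_i(y,\nu_i)\,dy
  +\sum_{i\notin\cG}U_i(\theta_i).
\]
By \eqref{eq:gap}, a best-effort UE contributes $U''\dot\theta^2$ to
$\dot V$, and a guaranteed UE contributes
$\dot w\dot\theta+\bar fx\dot\nu$. Either $\dot\nu=0$ or
$\dot\nu=-\gamma(\dot\theta+x)$. In both cases
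$x\dot\nu=-\dot\theta\dot\nu-\dot\nu^2/\gamma$. The contribution of a
guaranteed UE is therefore
\[
  -\Big[\,|\partial_\theta F|\,\dot\theta^2-(f-\bar f)\dot\theta\dot\nu
  +\frac{\bar f}{\gamma}\dot\nu^2\Big].
\]
Condition~\ref{cond:small} says that the form in brackets is positive
definite, so $V$ is a Lyapunov function. On $\mathcal{E}$ we have $G=0$
and $\bth=\bth^*$, and $\nu_i=0$ unless $\theta_i^*=m_i$. Hence $V$ is
constant on $\mathcal{E}$.

\subsection{Matched gains of any size}
\label{sec:matched}

\begin{condition}[Matched Gains]
  \label{cond:matched}
  Each guaranteed UE uses the multiplicative rule, and $U_i'(\theta)$
  is a positive multiple of $(\theta+d_i)^{-\alpha_i}$, with $d_i\ge0$
  and $\alpha_i\ge1$. There is a $g>0$ such that, for all $i\in\cG$,
  the number $\rho_i=\gamma_i(m_i+d_i)/g$ satisfies
  \begin{equation}
    \label{eq:matched}
    \sqrt{\alpha_i+1}-1\le\sqrt{\rho_i}\le\sqrt{\alpha_i}+1 .
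  \end{equation}
  \hfill$\Box$
\end{condition}

For $U_i=\ln$, this says that the numbers $\gamma_im_i$, $i\in\cG$, are
within a factor $12+8\sqrt2>23$ of one another. The utility
$\ln(1+\theta)$ used in \cite{ks} is the case $\alpha_i=d_i=1$.

The previous argument did not use $G\ge0$. We now use a fraction
$\varepsilon=1/(1+g)$ of this inequality. All UEs must share the same
$\varepsilon$, which is why the gains have to be matched. For a
guaranteed UE, put $h=g/(m+d)$, so that $\gamma=\rho h$. Define the
following functions of $\theta$:
\begin{gather*}
  \beta=\frac{1}{1+h(\theta+d)}\in(0,1),\qquad
  \kappa=-\frac{U''}{U'}=\frac{\alpha}{\theta+d},\\
  c_0=\kappa(1-\beta)=\alpha h\beta,\qquad
  c_1=h\beta(\beta+\varepsilon).
\end{gather*}
Since $\varepsilon-\beta=\varepsilon\beta hx$, we have
\begin{equation}
  \label{eq:betax}
  \frac{d}{d\theta}(\beta x)=\frac{\beta^2}{\varepsilon}
  =\varepsilon-c_1x .
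\end{equation}
Let $V=G+\sum_{i\in\cG}B_i+(1-\varepsilon)\sum_{i\notin\cG}U_i(\theta_i)$,
where
\[
  B=w(1-\beta)x+\int_m^\theta U'(y)\,(c_0(y)-c_1(y))\,(y-m)\,dy .
\]
Using \eqref{eq:gap}, \eqref{eq:betax},
$\dot w=w(\dot\nu-\kappa\dot\theta)$ and $U'=e^{-\nu}w$, we find
\begin{equation}
  \label{eq:Vmatched}
  \dot V=-\varepsilon G+\sum_{i\notin\cG}U_i''\dot\theta_i^2
  -\sum_{i\in\cG}w_iQ_i,
\end{equation}
where
\begin{gather*}
  Q=(\kappa\dot\theta-\dot\nu)\big(\dot\theta+(1-\beta)x\big)
  -cx\dot\theta,\\
  c=e^{-\nu}c_0+(1-e^{-\nu})c_1 .
\end{gather*}
On $\{\nu=0\}$ we have $\dot\nu=0$ and $c=c_0$, so
$Q=\kappa\dot\theta^2$. On $\{\nu>0\}$ we have
$\dot\nu=-\gamma(\dot\theta+x)$, so
\begin{align*}
  Q={}&(\kappa+\gamma)\dot\theta^2+\gamma(1-\beta)x^2\\
  &+\big[(\kappa+\gamma)(1-\beta)+\gamma-c\big]x\dot\theta .
\end{align*}
The discriminant of this form in $(\dot\theta,x)$ equals
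\[
  (\gamma\beta-c_0+c)^2-4\gamma c .
\]
We claim that it is negative. It is convex in $c$, so it suffices to
check $c=c_0$ and $c=c_1$.

For $c=c_0$ the claim reads $\rho\beta<4\alpha$. This holds because
$\beta<1$ and $\rho\le(\sqrt\alpha+1)^2\le4\alpha$.

For $c=c_1$, put $y=\beta+\varepsilon\in(\beta,2)$. The claim reads
\begin{equation}
  \label{eq:disc}
  \beta(\rho-\alpha+y)^2<4\rho y .
\end{equation}
Suppose that $y\le1$. By \eqref{eq:matched},
$\rho-\alpha\ge-2\sqrt\rho$ and $\rho-\alpha+1\le2\sqrt\rho$. Hence
$(\rho-\alpha+y)^2\le4\rho$, and \eqref{eq:disc} follows from
$\beta<y$. Suppose that $1<y<2$. Then \eqref{eq:matched} and
$\alpha\ge1$ give
$|\sqrt\alpha-\sqrt y|\le\sqrt\rho\le\sqrt\alpha+\sqrt y$. This is
equivalent to $(\rho-\alpha+y)^2\le4\rho y$, and \eqref{eq:disc}
follows from $\beta<1$.

Thus $Q\ge0$, with equality only if $\dot\theta=\dot\nu=0$. Since
$G\ge0$ on complete trajectories, \eqref{eq:Vmatched} shows that $V$ is
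a Lyapunov function. It is constant on $\mathcal{E}$, for the same
reason as in Section~\ref{sec:small}.

\subsection{One UE per slot, with binding guarantees}
\label{sec:submodular}

\begin{condition}
  \label{cond:submodular}
  We have $\theta_i^*=m_i$ for all $i\in\cG$, and $\sigma$ is
  submodular:
  $\sigma(\bw\vee\bw')+\sigma(\bw\wedge\bw')\le\sigma(\bw)+\sigma(\bw')$
  for all $\bw,\bw'\ge\mathbf{0}$. \hfill$\Box$
\end{condition}

If one UE is served per slot, then $\sigma_s(\bw)=\max_iw_ir_{s,i}$,
where $r_{s,i}$ is the rate of UE $i$ in state $s$. This function is
submodular. Sums and averages preserve submodularity, so serving one UE
on each of several resource blocks also qualifies.

Fix a rest point $e=(\bth^*,\bnu^*)$, with weights $\bw^*$, and let
$\br$ be a maximizer for $\bw$. Then
$(\bw-\bw^*)\cdot(\br-\bth^*)\ge0$. Also,
\begin{align*}
  \sigma(\bw\vee\bw^*)&\ge\sigma(\bw)+(\bw^*-\bw)^+\cdot\br,\\
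  \sigma(\bw\wedge\bw^*)&\ge\sigma(\bw^*)-(\bw^*-\bw)^+\cdot\bth^*.
\end{align*}
Adding these and using submodularity gives
$(\bw^*-\bw)^+\cdot(\br-\bth^*)\le0$. So, for any $A\ge0$, the
functions $\psi_i(w)=w-w_i^*-A(w_i^*-w)^+$ satisfy
\begin{equation}
  \label{eq:sector}
  \sum_i\psi_i(w_i)(r_i-\theta_i^*)\ge0 .
\end{equation}

Use these $\psi_i$ in \eqref{eq:storage}. We claim that, for large $A$,
$D(\theta)\le0$ for every guaranteed UE and all $\theta\le\hat r$. For
$\theta\le m$ this follows from \eqref{eq:Dlow}, since $U'(m)\le w^*$.

Let $m<\theta\le\hat r$, and let $C_1,C_2,\ldots$ denote positive
constants that do not depend on $\theta$ or $A$. The first term of
\eqref{eq:dzeta} is at most $F(m,\gamma x)-F(m,0)\le C_1x$. The
function $y\mapsto F(y,\gamma(\theta-y))$ is Lipschitz on $[m,\theta]$,
uniformly in $\theta$. At $y=\theta$ it equals
$U'(\theta)\le w^*-C_2x$. So it is below $w^*$ on a subinterval of
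length at least $C_3x$, on which $\partial_z\phi\ge C_4A$. Hence
$D(\theta)\le(C_1-\gamma C_3C_4A)x$, which proves the claim.

For such an $A$, define
\[
  V_e=\sum_{i\in\cG}\Phi_i
  -\sum_{i\notin\cG}\int_{\theta_i^*}^{\theta_i}\psi_i(U_i'(y))\,dy .
\]
By \eqref{eq:balance} and \eqref{eq:sector}, on complete trajectories,
\[
  \dot V_e\le-\sum_{i\in\cG}J_ix_i
  +\sum_{i\notin\cG}\psi_i(w_i)(\theta_i-\theta_i^*).
\]
The right side is negative unless $\bth=\bth^*$. If $\bth\equiv\bth^*$,
then $\br\equiv\bth^*$ and $\bnu$ is constant. So $V_e$ is a Lyapunov
function. By \eqref{eq:Philow}, it attains its minimum at $e$.

By Lemma~\ref{lem:lasalle}(ii), a complete trajectory has some rest
point $e'$ as a limit point as $t\to-\infty$. Along this trajectory,
$V_{e'}$ is nonincreasing and tends to its minimum as $t\to-\infty$. It
is therefore constant, and so is the trajectory.

\subsection{Main result on convergence}

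\begin{theorem}
  \label{thm:main}
  Assume Conditions~\ref{cond:ergodic}--\ref{cond:rule}, and at least
  one of Conditions~\ref{cond:small}, \ref{cond:matched}
  and~\ref{cond:submodular}. Then the scheduler
  \eqref{eq:alg1}--\eqref{eq:alg3} is asymptotically optimal.
\end{theorem}

\begin{IEEEproof}
  By Sections~\ref{sec:small}--\ref{sec:submodular} and
  Lemma~\ref{lem:lasalle}(ii), every complete trajectory is constant in
  each of the three cases. Apply Lemma~\ref{lem:lasalle}(i).
\end{IEEEproof}

\section{A Proportionally Fair System that Cycles}
\label{sec:cycle}

\subsection{Outline of the construction}

Suppose that a UE with zero bias receives a burst of service. Its EWMA
remembers the burst, but its token counter, held at zero, does not. If
the UE is then starved, its bias becomes large while its EWMA is still
high. Now serve it slightly above its guarantee. Its bias falls, but
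its EWMA falls faster, so its weight $e^\nu/\theta$ \emph{grows} by a
large factor. With an additive bias, the fall of the EWMA would hardly
affect so large a weight.

We arrange such UEs, called \emph{pumps}, in a ring. The growing weight
of one pump makes the scheduler starve the next pump and give a burst
to the one after it. A second ring of UEs, called \emph{locks}, times
these steps and keeps the scheduler from going back.

\subsection{The system}

Let $\tau$ be large, and put
\begin{gather*}
  R=e^{2\tau},\qquad K=e^{8\tau},\qquad N=\lceil2K\rceil,\\
  H=(K-1)\tau/4,\qquad n=K^2e^{H}.
\end{gather*}
Below, $o(\cdot)$, $O(\cdot)$ and $\asymp$ refer to $\tau\to\infty$,
with absolute constants. There are pumps $P_j$ and locks $L_j$, indexed
modulo $N$, and one best-effort UE. Every utility is $\ln\theta$. Each
pump is guaranteed the rate $20$, and each lock the rate $n-1$. All of
them use the multiplicative rule with gain $\gamma=1/4$.

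The \emph{base} rate vector gives $21$ to each pump, $n$ to each lock,
and $1$ to the best-effort UE. At the base rate, a positive bias has
drift $-1/4$. \emph{Mode} $j$ is the rate vector that differs from the
base only as follows.
\[
  \begin{array}{c|ccccc}
    \text{UE}&P_{j+2}&P_{j+1}&P_j&L_j&L_{j-1}\\ \hline
    r&21+R&0&22&n-K&n-17\\[1mm]
    \gamma(m-r)&-\frac{R+1}{4}&5&-\frac12&\frac{K-1}{4}&4
  \end{array}
\]
One more vector, $\br^\circ$, gives $21+2R/N$ to each pump, $n$ to each
lock, and $R$ to the best-effort UE. The channel has a single state.
Its rate region is the smallest convex and coordinate convex set that
contains the $N$ modes and $\br^\circ$. Since
$\br^\circ\ge\bm+\mathbf{1}$, the guarantees are strictly feasible.

Write $p_j$ and $v_j$ for the weights of $P_j$ and $L_j$. The
\emph{score} of a rate vector is its weighted sum minus that of the
base. The score of mode $j$ is
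\begin{equation}
  \label{eq:score}
  I_j=Rp_{j+2}-21p_{j+1}+p_j-Kv_j-17v_{j-1}.
\end{equation}
All weights are positive. So the maximizers over the rate region are
the mixtures of the highest scoring vectors among the modes and
$\br^\circ$. We will need the difference $\Delta=I_1-I_0$:
\begin{align}
  \Delta={}&(K-17)v_0-p_0+22p_1-(R+21)p_2\nonumber\\
  &+Rp_3-Kv_1+17v_{-1}.\label{eq:Delta}
\end{align}

Put $\tau_\pm=\tau/4\pm1$. Let $X$ be the compact box of states in
$\cX$ that satisfy the following bounds.
\begin{itemize}
\item $P_2$: $R/2\le\theta\le2R$ and $\nu\le1$.
\item $P_1$: $e^\tau/3\le\theta\le3e^\tau$ and $|\nu-5\tau|\le2$.
\item $P_0$: $20\le\theta\le26$ and $|\nu-9\tau/2|\le3$.
\item $P_{-j}$, for $1\le j\le N-3$: $20\le\theta\le26$ and
  \[\nu\le\max\{1,\ 9\tau/2+3-j\tau_-\}.\]
\item $L_0$: $|\nu-H|\le1$.
\item $L_{-j}$, for $1\le j\le N-1$:
  \begin{align*}
    \nu&\ge H+16\tau-(j-1)\tau_+,\\
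    \nu&\le\max\{1,\ H+17\tau-(j-1)\tau_-\}.
  \end{align*}
\item Every lock has $|\theta-n|\le2K$.
\item The best-effort UE has $1/2\le\theta\le2$.
\end{itemize}
By the choice of $N$, the biases of $P_3$, $P_4$ and $L_1$ are at most
$1$ in $X$. Under any mixture of modes, a lock keeps
$|\theta-n|\le2K$. Its weight then satisfies
\begin{equation}
  \label{eq:lock}
  v=(1+o(1))K^{-2}e^{\nu-H},\qquad \dot v/v=\dot\nu+o(1).
\end{equation}

\subsection{One step around the ring}

\begin{lemma}
  \label{lem:passage}
  Let $\tau$ be large enough. From each state in $X$, the trajectory is
  unique until the bias of $L_1$ reaches $H$. It uses mode $0$ for a
  time $o(1)$, and then mode $1$ for a time $\tau+o(1)$. Let $\Pi$ map
  the initial state to the final state, with all ring indices lowered
  by one. Then $\Pi$ is continuous, and maps $X$ into its interior
  relative to $\cX$.
\end{lemma}

\begin{IEEEproof}
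  We define a path by prescribing its modes, and then verify that the
  scheduler must follow it.

  \emph{Step 1: mode $0$.} Apply mode $0$ until $\Delta=0$. Over a time
  $100\tau/K$, every pump throughput, and every bias other than that of
  $L_0$, changes by $o(1)$. During this time,
  \[
    p_0\asymp e^{9\tau/2},\qquad p_1\asymp e^{4\tau},\qquad
    p_2\asymp e^{-2\tau},
  \]
  and
  \begin{equation}
    \label{eq:minor}
    p_3,\ p_4,\ K^2v_1=O(1),\qquad v_{-1}=O(e^\tau).
  \end{equation}
  Hence $\Delta=(K-17)v_0-(1+o(1))p_0$. By \eqref{eq:lock}, $\Delta$
  starts negative, and vanishes when the bias of $L_0$ is
  $H+25\tau/2+O(1)$. This bias grows at rate $(K-1)/4$, so the zero
  occurs before time $100\tau/K$. Call it the \emph{switch}.

  \emph{Step 2: mode $1$.} From the switch, apply mode $1$ until the
  bias of $L_1$ reaches $H$. This takes a time $\tau-O(1/K)$. Let $t$
  be the time since the switch. The pump $P_1$ has
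  $\theta\asymp e^{\tau-t}$ and $\nu=5\tau-t/2+O(1)$. The pump $P_2$
  has $\theta\asymp e^{2\tau-t}$ and $\nu=5t+O(1)$. Therefore
  \begin{equation}
    \label{eq:major}
    p_1\asymp e^{4\tau+t/2},\ \ p_2\asymp e^{6t-2\tau},\ \
    Kv_0\asymp e^{9\tau/2+4t}.
  \end{equation}
  The bounds \eqref{eq:minor} continue to hold.

  \emph{Step 3: only modes $0$ and $1$ compete.} In both steps above,
  $p_2=o(p_1)$, $R=o(p_1)$ and $v_0=O(e^{\tau/2})$. So \eqref{eq:score}
  gives $I_1=(1+o(1))p_1$ and $I_2\le Rp_4+p_2=o(p_1)$.

  For $1\le j\le N-3$, the bounds defining $X$, together with
  \eqref{eq:lock} and \eqref{eq:major}, give throughout both steps
  \begin{gather*}
    p_{2-j},\ p_{-j}=O(1+e^{5\tau-j\tau_-}),\\
    Kv_{-j}\ge\tfrac12e^{8\tau-j\tau_+}.
  \end{gather*}
  For $j\le21$ we have $Re^{5\tau-j\tau_-}=o(Kv_{-j})$. For $j\ge22$ we
  have $5\tau-j\tau_-\le0$. In either case,
  \[
    I_{-j}\le Rp_{2-j}+p_{-j}-Kv_{-j}\le O(R).
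  \]
  The same bounds give $\sum_jp_j=O(N)$, so the score of $\br^\circ$ is
  also $O(R)$. Thus $\br^\circ$ and all modes other than $0$ and $1$
  score strictly less than $I_1$.

  \emph{Step 4: the switch is not reversed.} We show that
  $\dot\Delta>0$ throughout Step~2, and also near the switch under any
  mixture of modes $0$ and $1$. In the latter case, read $t=0$ below.

  The bias of $L_0$ grows at rate at least $4$. So the first term of
  \eqref{eq:Delta} has derivative at least a positive constant times
  $e^{9\tau/2+4t}$. The pump $P_0$ receives a rate of at least $21$,
  and so
  \[
    \dot p_0/p_0\le-\tfrac14+1-\tfrac{21}{26}+o(1)<0 .
  \]
  For the other terms, we have $|\dot p_1|=O(p_1)$, $\dot p_2\le6p_2$,
  $R|\dot p_3|=O(R^2)$, $K|\dot v_1|=O(1)$ and
  $|\dot v_{-1}|=O(e^\tau)$. Together, they lower $\dot\Delta$ by at
  most $O(e^{4\tau+4t})$. Hence $\dot\Delta>0$.

  It follows that mode $0$ is the only maximizer before the switch, and
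  mode $1$ is the only maximizer after it. So the path is a trajectory.
  No other trajectory can branch off where the maximizer is unique,
  since there the maximizer is locally constant. Near the switch, any
  trajectory uses mixtures of modes $0$ and $1$, and so enters
  $\{\Delta>0\}$ at once. This proves uniqueness. Both steps end at
  transversal crossings, so $\Pi$ is continuous.

  \emph{Step 5: the final state.} In the original labels:
  \begin{itemize}
  \item $P_3$ has $\theta=(1+o(1))R$ and $\nu=0$.
  \item $P_2$ has $e^{-\tau}\theta\in[\frac12,2]+o(1)$ and
    $\nu-5\tau\in[0,1]+o(1)$.
  \item $P_1$ has $\theta\in[22,25]+o(1)$ and
    $|\nu-9\tau/2|\le2+o(1)$.
  \item $L_1$ has $\nu=H$, and $L_0$ has $\nu=H+33\tau/2+O(1)$.
  \item Every other bias has changed from $\nu$ to
    $(\nu-\tau/4+o(1))^+$.
  \item Every other pump has $\theta=21+o(1)$, every lock has
    $|\theta-n|\le(1+o(1))K$, and the best-effort UE has
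    $\theta=1+o(1)$.
  \end{itemize}
  After the indices are lowered by one, these values satisfy all the
  bounds defining $X$ strictly.
\end{IEEEproof}

\subsection{Main result on cycling}

\begin{theorem}
  \label{thm:cycle}
  For every $\Lambda>1$, there is a system with one channel state, a
  polyhedral rate region, utilities $\ln\theta$ and strictly feasible
  guarantees, in which GMR with the common gain $1/4$ behaves as
  follows.
  \begin{enumerate}
  \item The limiting dynamics has a nonconstant periodic trajectory.
  \item There are a set $X$ of states with nonempty interior, a
    feasible rate vector $\br^\circ$, and an $a_0>0$, such that, for
    all $a<a_0$, every run from $X$ oscillates forever and satisfies
    \[
      \bar r_i:=\limsup_{k\to\infty}\frac1k\sum_{j<k}r_i(j)<r_i^\circ
      \quad\text{for all }i,
    \]
    with $\bar r_i\le r_i^\circ/\Lambda$ for one UE.
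  \end{enumerate}
  In particular, the scheduler is not asymptotically optimal, and the
  utility of $\bar\br$ is at least $\ln\Lambda$ below the optimum.
\end{theorem}

\begin{IEEEproof}
  Fix $\tau$ so large that Lemma~\ref{lem:passage} holds and
  $R\ge2\Lambda$. By Brouwer's theorem, $\Pi$ has a fixed point in $X$.
  The system is invariant under rotation of the ring. Hence the
  trajectory from the fixed point closes after $N$ steps, which proves
  the first claim.

  The set $\Pi(X)$ is compact, and so has a positive distance from
  $\cX\setminus X$. By Lemmas~\ref{lem:fluid} and~\ref{lem:passage},
  for all small $a$, every run from $X$ enters the rotated copy of $X$
  after a scaled time $\tau+o(1)$. Its service until then is as close
  as we wish to that of a path in Lemma~\ref{lem:passage}. The channel
  is constant and the system is symmetric, so the argument repeats
  indefinitely with the same $a$. In particular, the EWMA throughput of
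  every pump is at least $R/2$ infinitely often, and at most $26$
  infinitely often, at bounded intervals of scaled time.

  Over $N$ consecutive steps of Lemma~\ref{lem:passage}, each mode is
  used for a time $\tau+o(1)$. The average rate is then
  $21+(1+o(1))R/N$ for a pump, $n-(1+o(1))K/N$ for a lock, and $1$ for
  the best-effort UE. For large $\tau$, each of these is strictly below
  the corresponding coordinate of $\br^\circ$. For small enough $a_0$,
  the same holds for the runs, and the best-effort UE receives at most
  $2\le R/\Lambda$. Since $\br^\circ$ is feasible for
  \eqref{eq:problem}, the utility bound follows.
\end{IEEEproof}

By Theorem~\ref{thm:main}, any one of three changes makes the scheduler
asymptotically optimal in this system: lowering the gain to satisfy
\eqref{eq:pfsmall}, choosing $\gamma_i$ proportional to $1/m_i$, or
using the additive rule.

\section{Conclusion}

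With strictly feasible guarantees, the limiting dynamics of GMR always
delivers the guaranteed rates on average, but it need not maximize
utility. Whether it does can depend on the speed of the bias. A slow
bias, the design principle of \cite{ks}, restores optimality, and
Condition~\ref{cond:small} gives a ratio of step-sizes that is slow
enough. For proportional fairness, normalizing each token counter by
its guarantee restores optimality at any speed.

We have not treated maximum rate constraints, and our cycling example
is far from practical sizes. We also leave open whether GMR can cycle
when one UE is served per slot. By Theorem~\ref{thm:main}, this would
require a guarantee that is slack at the optimum.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:fluid}}

The functions $\sigma_s$ are uniformly Lipschitz. So, almost surely,
the limit in Condition~\ref{cond:ergodic} holds for all vectors at
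once. Fix such a channel realization. For all $\mathbf{z}$ and
$0\le t_1<t_2$, as $a\to0$,
\begin{equation}
  \label{eq:avg}
  a\sum_{t_1\le ak<t_2}\sigma_{S(k)}(\mathbf{z})
  \to(t_2-t_1)\sigma(\mathbf{z}).
\end{equation}

Take any runs from $\mathcal{K}$ with $a\to0$. It suffices to show that
a subsequence converges to a trajectory. The linear interpolations of
$\bth$, $\bnu$ and $\mathbf{Y}(ak)=a\sum_{j<k}\br(j)$ are uniformly
Lipschitz, so a subsequence converges uniformly on $[0,T]$. In the
limit, put $\br=\dot{\mathbf{Y}}$.

Equation~\eqref{eq:alg2} gives $\dot{\bth}=\br-\bth$. Hence
$\theta_i(t)\ge e^{-t}\theta_i(0)$, the limit stays in $\cX$, and the
weights converge uniformly. The recursion \eqref{eq:alg3} is the
reflection at zero of $\nu_i(0)+\gamma_i(m_it-Y_i(t))$. Reflection is
continuous under uniform convergence, which gives \eqref{eq:fluid2}.

Since $\mathbf{z}\cdot\br(k)\le\sigma_{S(k)}(\mathbf{z})$,
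\eqref{eq:avg} shows that all difference quotients of $\mathbf{Y}$ lie
in $\Rbar$. So $\br(t)\in\Rbar$. Now let $\mathbf{z}$ be the limiting
weight vector at time $t_1$. By \eqref{eq:alg1},
\[
  \mathbf{z}\cdot\br(k)\ge\sigma_{S(k)}(\mathbf{z})
  -2\hat r\,\|\bw(k)-\mathbf{z}\|_1 .
\]
Average over $t_1\le ak<t_2$, let $a\to0$, and then let
$t_2\downarrow t_1$. This gives
$\mathbf{z}\cdot\br(t_1)\ge\sigma(\mathbf{z})$ for almost every $t_1$,
which completes \eqref{eq:fluid1}.

The same argument, with integrals in place of sums, shows that limits
of trajectories are trajectories.

\subsection*{Condition~\ref{cond:small} for proportional fairness}

Let $F=e^\nu/\theta$. The condition is trivial at $\theta=m$.
Otherwise, put $u=\theta\ln(\theta/m)/(\theta-m)$. Then
$f=e^\nu/\theta$, $\bar f=uf$ and $|\partial_\theta F|=f/\theta$. The
condition becomes
\[
  \gamma\theta(u-1)^2/u<4 .
\]
If $\theta<m$, then $0<u<1$, and $\theta/u$ is the logarithmic mean of
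$\theta$ and $m$. The left side is then less than $\gamma m$. If
$\theta>m$, then $u>1$ and $(u-1)^2/u<u-1\le\ln(\theta/m)$. The left
side is then less than $\gamma\hat r\ln(\hat r/m)$. Hence
\eqref{eq:pfsmall} suffices.

\end{document}
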